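# The Optimal Trade-off between Queries and Signal-to-Noise Ratio for Support Recovery in Mixtures of Sparse Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of sparse linear regressions, each query is answered by a noisy inner product with one of $\ell$ unknown $k$-sparse vectors in $\mathbb R^n$, chosen at random and not revealed. Gandikota, Mazumdar and Pal asked for the least number of queries that recovers all the supports at a given signal-to-noise ratio (SNR). Their general bound is quasi-polynomial and requires a large SNR. We answer the question for non-adaptive queries at every SNR, up to logarithmic factors. When the nonzero entries have comparable magnitudes, the answer is
$$\ell k+\frac{\ell^2k}{\sqrt{\mathsf{SNR}}}+\frac{\ell^2k}{\mathsf{SNR}} .$$
Our algorithm needs no condition on the supports and no separation between the vectors, and it runs in polynomial time when the dynamic range is polynomial. We also show that mixing stops costing a polynomial factor exactly at $\mathsf{SNR}\approx\ell^2$, even for adaptive algorithms.

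## 1 Introduction

For a single $k$-sparse vector with entries of comparable size, the cost of noise in support recovery is well understood. Up to logarithmic factors, $k(1+1/\mathsf{SNR})$ linear measurements are necessary and sufficient [2].

A line of work that began with Yin et al. [20] replaces the single vector by $\ell$ vectors, a random one of which answers each query [9, 12, 15]. If each response carried the label of its source, the cost would be multiplied by about $\ell$. The basic question in this model is how much more must be paid because the labels are missing.

In this work we determine that price for non-adaptive support recovery. Up to logarithmic factors, it is a further factor of $1+\ell/\sqrt{1+\mathsf{SNR}}$.

### 1.1 Formal Problem Statement and Relevant Works

Let $\mathcal V$ consist of $\ell$ unknown vectors $v^1,\dots,v^\ell\in\mathbb R^n$, not necessarily distinct. Each has at most $k$ nonzero entries, whose magnitudes lie in $[\delta,R]$.

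**Mixtures of Sparse Linear Regressions (MLR).** A query $x\in\mathbb R^n$ receives the response $\langle x,v\rangle+Z$. Here $v$ is uniform on $\mathcal V$ and $Z\sim\mathcal N(0,\sigma^2)$, both drawn afresh for each query. The parameters $\ell,k,\delta,R,\sigma$ are known. The task is to output the set $\{\operatorname{supp}(v^i):i\in[\ell]\}$.

An algorithm is *non-adaptive* if it draws all its queries $x^1,x^2,\dots$ before seeing any response. It has *power $\rho$* if, for every admissible $\mathcal V$,
$$\mathsf{SNR}:=\max_t\max_{i\in[\ell]}\frac{\mathbb E\langle x^t,v^i\rangle^2}{\sigma^2}\ \le\ \rho\cdot\frac{\max_i\|v^i\|^2}{\delta^2}.\tag{1}$$
The right side is the form in which [9] states its guarantees. The definition in [9] takes a minimum over $i$, although the analysis there bounds the maximum. For non-adaptive algorithms the two requirements are equivalent, as one sees by making all the vectors equal.

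Gandikota, Mazumdar and Pal [9] gave a non-adaptive algorithm of power $O(\ell^2)$ that uses
$$O\big(\ell^3(\ell k)^{\log\ell+2}\log(\ell kn)\log n\big)$$
queries. They reduced this to $\tilde O(\ell^7k^4)$ when the supports are flip-independent. Earlier algorithms recover the vectors themselves, but they require entries from a lattice [12, 20] or $\ell=2$ [15].

The sparse Möbius transform of Erginbas et al. [8] can be combined with the counting subroutine of [9]. This gives an adaptive algorithm with $\tilde O(\ell^3k)$ queries, again at power $O(\ell^2)$.

### 1.2 Other Related Work

The version of the problem with one-bit responses is studied in [9, 14, 16]. With a standard Gaussian design in place of chosen queries, mixtures of regressions were studied in [6], and polynomial-time learning has recently been obtained [13]. These results address a different design, and their sample bounds are polynomial in $n$.

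We borrow several ideas:

- Guessing a few inner products and using them to read others goes back to Goldreich and Levin [11]. Related alignment steps appear in [12, 15].
- Fourier statistics of regression residuals are used in [6], and our test has the form of a betting test [19].
- Our estimator combines multilevel Monte Carlo [10] with coordinatewise medians [5] and iterated thresholding [4].
- Spending an average power budget in bursts is flash signaling [18].
- Our adaptive lower bound is in the spirit of bounds for interactive estimation under information constraints [1].

**Organization.** Section 2 describes our techniques and states Theorems 1–3. Section 3 gives the algorithm and proves Theorem 1 from two lemmas about a statistical test. Section 4 proves those lemmas. Section 5 proves the lower bounds.

## 2 Our Techniques and Results

### 2.1 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n,\ell,k,R/\delta$ and $2+\rho$. Let
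$$L=\big\lceil C\ln\big(2\ell k\,(R/\delta)\ln(3n)\big)\big\rceil .$$
We take the absolute constant $C$ large enough for two purposes. First, $L$ exceeds any absolute constant we need. Second, each of the finitely many polynomials in $\ell,k,R/\delta,\ln n,L$ that occurs below is at most $e^{L/20}$.

**Scales.** For the upper bound we may assume $\rho\le\ell^2$, since a larger $\rho$ changes that bound by at most a constant factor. Put
$$r_0=\delta/\sqrt\rho .$$
A *scale* is a number $2^ir_0$ with $i\in\mathbb Z$. Let $\beta_*$ be the largest scale not exceeding $\delta/L^3$. A *precision* is a scale in $[\beta_*,2\sqrt kR]$. For a precision $\beta$, let $\mathcal R(\beta)$ be the set of scales in $[\min(\beta,r_0),\beta]$.

Every scale we use is at least $r_*:=\min(\beta_*,r_0)\ge\delta/(2\ell L^3)$. Hence at most $L$ scales occur.

Let $\Gamma_r$ be the set of multiples of $r/\sqrt L$ of magnitude at most $2\sqrt{Lk}\,R$. All these grids are contained in $\Gamma:=\Gamma_{r_*}$, and $|\Gamma|\le e^{L/20}$.

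**Batches.** A *direction* is a vector $g\sim\mathcal N(0,I_n)$. It is *regular* if $|\langle g,w\rangle|\le\sqrt L\|w\|$ for every $w$ of the form $v^i$ or $v^i-v^j$. A direction fails to be regular with probability at most $4\ell^2e^{-L/2}$.

**Definition 1.** Let $H$ be a matrix whose $h\le L$ columns are directions. We call $H^\top v$ the *sketch* of $v$. The *batch* $(H,r,N)$ consists of the queries
$$x_t=(\sigma/r)H\xi_t,\qquad \xi_1,\dots,\xi_N\sim\mathcal N(0,I_h)\text{ independent}.$$
Each $x_t$ is placed at a uniformly random position in a block of $\lceil Lr_0^2/r^2\rceil$ queries. The other queries in the block are zero, and they count toward the total.

For every query $x$ in a block and every fixed $v$,
$$\mathbb E\langle x,v\rangle^2\le\frac{r^2}{Lr_0^2}\cdot\frac{\sigma^2h\|v\|^2}{r^2}\le\frac{\rho\sigma^2\|v\|^2}{\delta^2}.$$
So any design made of batches has power $\rho$.

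**Definition 2.** To *measure $H$ at precision $\beta$* is to run an independent batch $(H,r,N_\beta)$ for each $r\in\mathcal R(\beta)$, where
$$N_\beta=\big\lceil L^7\big(\ell+\ell^2\min(1,r_0/\beta)\big)\big\rceil .$$

Treating $\beta\ge r_0$ and $\beta<r_0$ separately, we see that one measurement uses
$$O(L^9)\cdot\Big(\ell+\frac{\ell^2r_0}{\beta}+\frac{\ell^2r_0^2}{\beta^2}\Big)\tag{2}$$
queries.

### 2.2 Our Techniques

**Tags replace labels.** We first learn approximate sketches of the unknown vectors under a matrix $G$ with few columns. We call these *tags*. To read $\langle g,v\rangle$ for a new direction $g$, we search for a number $z$ such that the tag of $v$, extended by $z$, is close to a sketch under $[G,g]$. Both steps reduce to testing whether a given point is close to some sketch.

**Only nearby responses interfere.** Our test gives weight only to responses close to the value that the candidate predicts. At scale $r$, a vector at distance $D$ produces such a response with probability about $r/D$. A small scale therefore removes interference from distant vectors.

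A small scale does not help when $v$ sits beside a large cluster. In that case it is cheaper to use a scale at which the cluster counts as signal. We show that some scale always attains the cost (2), whatever the geometry of $\mathcal V$. The test is sound at every scale, so the algorithm can try them all.

**Most readings can be coarse.** Suppose the nonzero entries are of order $\delta$. We need about $k$ readings per vector. Two vectors with different supports may be only $\delta$ apart, so coarse readings can confuse them. However, taking all $k$ readings at precision $\delta$ would lose a factor $\sqrt k$ in the second term of our bound and a factor $k$ in the third.

We instead take about $\beta^2/\delta^2$ readings at each precision $\beta$ between $\delta$ and $\sqrt k\delta$. The finer readings estimate and cancel the bias of the coarser ones. Multiplying (2) by $\beta^2/\delta^2$ gives the three terms of Theorem 1.

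**Each resolvable value carries $1/\ell$ units of information.** In our hard instance, the responses to a query spread over about $\sqrt{\mathsf{SNR}}$ intervals of width $\sigma$. Each interval contributes $O(1/\ell)$ to the mutual information, while the supports have entropy of order $\ell k$. An adaptive query might spread the responses further, but (1) limits it to about $(\ell\cdot\mathsf{SNR})^{1/3}$ occupied intervals.

### 2.3 Our Results

Our first result holds for every mixture and every power.

**Theorem 1.** *For every $\rho>0$ there is a non-adaptive algorithm of power $\rho$ that, for every $\mathcal V$, recovers the set of supports with probability at least $0.99$ using*
$$O\Big(\Big(\ell k+\ell^2\sqrt{k/\rho}+\ell^2/\rho\Big)\,L^{20}\log (2n)\Big)$$
*queries.*

A majority vote over $O(\log n)$ runs raises the success probability to $1-1/n$. At the power used in [9], the bound is $\tilde O(\ell k)$. All three terms are necessary.

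**Theorem 2.** *Let $\ell\ge2$, $k\ge4\log_2\ell$ and $n\ge2k$. Every non-adaptive algorithm of power $\rho$ that succeeds with probability at least $2/3$ on every $\mathcal V$ uses*
$$\Omega\Big(\frac{\ell k}{\ln(2+\rho k)}+\frac{\ell^2\sqrt{k/\rho}+\ell^2/\rho}{\sqrt{\ln\ell}}\Big)$$
*queries. This holds even if all nonzero entries are known to equal $\delta$.*

A polynomial penalty remains when the queries are adaptive.

**Theorem 3.** *In the setting of Theorem 2, suppose $S:=\rho k\ge1$. Every adaptive algorithm of power $\rho$ that succeeds with probability at least $2/3$ on every $\mathcal V$ uses*
$$\Omega\Big(\frac{\ell k}{\ln(2\ell S)}\Big(\frac{\ell^2}{S}\Big)^{1/3}\Big)$$
*queries.*

When $R=O(\delta)$, the SNR allowed by (1) for vectors with $k$ nonzero entries is $\Theta(\rho k)$. The three theorems then give the following.

**Corollary 1.** *Let $R=O(\delta)$ and $S=\rho k$, with $\ell,k,n$ as in Theorem 2. The non-adaptive query complexity is as follows.*

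| SNR | Queries |
|---|---|
| $S\le1$ | $\tilde\Theta(\ell^2k/S)$ |
| $1\le S\le\ell^2$ | $\tilde\Theta(\ell^2k/\sqrt S)$ |
| $S\ge\ell^2$ | $\tilde\Theta(\ell k)$ |

*Moreover, even an adaptive algorithm needs $S=\tilde\Omega(\ell^2)$ to succeed with $\tilde O(\ell k)$ queries.*

**Discussion on the Guarantees.** The proof of Theorem 1 also covers unknown mixing weights that are all at least $1/\ell$ (see the end of Section 4). Unlike [9], we use an upper bound $R$ on the entries, which affects the number of queries only through $L$.

A support shared by several vectors is reported once, without its multiplicity. This cannot be avoided within our budget: distinguishing $\ell/2$ copies of a vector from $\ell/2+1$ copies takes $\Omega(\ell^2)$ queries at any SNR.

We do not determine the adaptive complexity for $S\ll\ell^2$. For $S\ge1$ it lies between the bounds of Theorems 3 and 1.

**Remark 1 (Computational Complexity).** On the success event of the proof, decoding takes $n\,e^{O(L)}=n\cdot\mathrm{poly}(\ell,k,R/\delta,\log n)$ arithmetic operations. We have not optimized this polynomial or the power of $L$.

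## 3 Detailed Proofs and Algorithms

Section 4 defines a test that uses the data of a batch $(H,r,N)$ to *accept* or *reject* any point $u\in\mathbb R^h$. The two lemmas below are all we need about it. In both, probabilities are conditional on $H$.

**Lemma 1 (Soundness).** *Let $N\le e^{L/20}$. If $\|H^\top v^i-u\|>\sqrt L\,r$ for all $i$, then the batch $(H,r,N)$ accepts $u$ with probability at most $2Le^{-L^2}$.*

**Lemma 2 (Completeness).** *Fix $v\in\mathcal V$. There are scales $r(\beta)\in\mathcal R(\beta)$, non-decreasing in the precision $\beta$, and a set $\mathcal G_v\subseteq\mathbb R^n$ of Gaussian measure at least $1/2$, with the following property. Suppose the columns of $H$ are regular, the first column lies in $\mathcal G_v$, and $\|H^\top v-u\|\le r(\beta)$. Then the batch $(H,r(\beta),N_\beta)$ accepts $u$ with probability at least $1-e^{-L^2}$.*

The algorithm consists of $L$ independent *trials*. Each trial finds tags with Algorithm 1 and applies Algorithm 2 to every tag. The output is the set of all supports returned in any trial.

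### 3.1 Recovery of tags

Let $d=\lceil L/\ln L\rceil$. A trial draws a matrix $G$ whose columns are $d$ independent directions. Write $G_j$ for its first $j$ columns.

> **Algorithm 1: Find Tags**
>
> **Require:** measurements of $G_1,\dots,G_d$ at precision $\beta_*$.
>
> 1. For each $r\in\mathcal R(\beta_*)$, let $\mathcal T_0^r$ contain only the empty tuple.
> 2. For each such $r$ and $j=1,\dots,d$, let $\mathcal T_j^r$ be the set of points of $\mathcal T_{j-1}^r\times\Gamma_r$ accepted by the batch $(G_j,r,N_{\beta_*})$.
> 3. Return the tags $\bigcup_r\mathcal T_d^r$.

### 3.2 Recovery of a support from a tag

Suppose $[G,g]$ has been measured at precision $\beta$. The *reading* of $g$ at precision $\beta$ for a tag $\tau$ is the least $z\in\Gamma$ such that some batch of this measurement accepts $(\tau,z)$. If there is no such $z$, the reading is undefined.

> **Algorithm 2: Recover Support**$(\tau)$
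>
> Set $\tilde v=0$. For $\epsilon=R,R/2,R/4,\dots$, while $\epsilon\ge\delta$, run the following *stage*.
>
> 1. Let $\beta_0<\dots<\beta_J$ be all the scales from the largest one at most $\epsilon/L^3$ to the smallest one at least $\sqrt k\,\epsilon$.
> 2. For $a=0,\dots,J$, take a group $\mathcal D_a$ of $M_a=\lceil L^6\beta_a^2/\epsilon^2\rceil$ fresh directions. For each $g\in\mathcal D_a$, measure $[G,g]$ at precision $\beta_a$ and, if $a<J$, also at precision $\beta_{a+1}$.
> 3. Let $z_a(g)$ be the reading at precision $\beta_a$, and put $z_{J+1}(g)=\langle g,\tilde v\rangle$. If a reading is undefined, discard $\tau$ and stop. Otherwise compute
> $$\hat v=\tilde v+\sum_{a=0}^J\frac1{M_a}\sum_{g\in\mathcal D_a}\big(z_a(g)-z_{a+1}(g)\big)\,g .$$
> 4. Perform Steps 2–3 independently $K=\lceil4(L^2+\ln n)\rceil$ times and take the coordinatewise median of the vectors $\hat v$. Set its entries of magnitude at most $\epsilon/4$ to zero. The result is the new $\tilde v$.
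>
> After the last stage, return $\operatorname{supp}(\tilde v)$.

The measurements in Step 2 depend neither on $\tau$ nor on any response. They are made once, in advance, and shared by all tags of the trial. The whole algorithm is therefore non-adaptive and has power $\rho$.

The total numbers of directions and of batches are at most $e^{L/20}$, and so is every $N_\beta$. Let $\mathcal E$ be the event that the following hold in all trials:

- **(E1)** Every direction is regular.
- **(E2)** $\|G^\top(v^i-v^j)\|\ge\|v^i-v^j\|/L$ for all $i,j$.
- **(E3)** Every point of $\Gamma^h$ accepted by a batch $(H,r,N)$ is within $\sqrt L\,r$ of some $H^\top v^i$.

A given pair violates (E2) only if $d$ independent standard Gaussians all have magnitude below $1/L$. This has probability at most $L^{-d}\le e^{-L}$. For (E3), apply Lemma 1 to the at most $e^{L^2/20}$ grid points of each batch. Together with the bound on regularity, this gives $\Pr(\mathcal E)\ge1-e^{-L/3}$.

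Say that $v\in\mathcal V$ *owns* $\tau\in\Gamma^d$ if $\|G^\top v-\tau\|\le\sqrt L\beta_*$. By (E3), every tag has an owner.

**Lemma 3.** *On $\mathcal E$, if $v$ owns $\tau$, then every defined reading $z$ of $g$ for $\tau$ at precision $\beta$ satisfies*
$$|z-\langle g,v\rangle|\le3L^2\beta.\tag{3}$$

*Proof.* By (E3), some $v'\in\mathcal V$ satisfies both $\|G^\top v'-\tau\|\le\sqrt L\beta$ and $|\langle g,v'\rangle-z|\le\sqrt L\beta$. Since $\beta_*\le\beta$, we get $\|G^\top(v-v')\|\le2\sqrt L\beta$. By (E2), $\|v-v'\|\le2L^{3/2}\beta$. By (E1), $|\langle g,v-v'\rangle|\le2L^2\beta$. The triangle inequality gives (3). ∎

The error in (3) may depend on $g$ in an arbitrary way. The next lemma shows that Step 3 cancels the resulting bias.

**Lemma 4.** *Except with probability $e^{-L}$, the following holds whenever $\mathcal E$ does. In every trial, if $v$ owns $\tau$ and Algorithm 2 does not discard $\tau$, then it returns $\operatorname{supp}(v)$.*

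*Proof.* Fix a trial, condition on $G$, and fix $\tau\in\Gamma^d$ with an owner $v$.

Consider an *idealized run* of Algorithm 2, in which any reading that is undefined or violates (3) is replaced by $\langle g,v\rangle$. By Lemma 3, on $\mathcal E$ the actual run either discards $\tau$ or coincides with the idealized run. It suffices to analyze the idealized run, and we do so without conditioning on $\mathcal E$.

We claim that stage $\epsilon$ begins with
$$\operatorname{supp}(\tilde v)\subseteq\operatorname{supp}(v),\qquad\|\tilde v-v\|_\infty\le\epsilon.\tag{4}$$
This is true for $\epsilon=R$. Assume it at some stage and condition on the earlier stages. Then $\tilde v$ is fixed and $\|\tilde v-v\|\le\sqrt k\epsilon\le\beta_J$.

*Bias.* For $1\le a\le J$, the pair $(g,z_a(g))$ has the same law for $g\in\mathcal D_{a-1}$ as for $g\in\mathcal D_a$. So the expectations in Step 3 telescope:
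$$\mathbb E\hat v=\tilde v+\mathbb E\big[(z_0(g)-\langle g,\tilde v\rangle)g\big]=v+\mathbb E\big[(z_0(g)-\langle g,v\rangle)g\big].$$
By (3), $\|\mathbb E\hat v-v\|_\infty\le3L^2\beta_0\le3\epsilon/L$.

*Variance.* Fix a coordinate $j$. For $a<J$, (3) gives $|z_a-z_{a+1}|\le9L^2\beta_a$. Hence
$$\mathbb E[(z_a-z_{a+1})^2g_j^2]\le81L^4\beta_a^2 .$$
For $a=J$, the inequality $\mathbb E[\langle g,w\rangle^2g_j^2]\le3\|w\|^2$ gives
$$\mathbb E[(z_J-z_{J+1})^2g_j^2]\le18L^4\beta_J^2+6\|v-\tilde v\|^2\le81L^4\beta_J^2 .$$
Terms belonging to different directions are independent, and $J+1\le L$. Therefore
$$\operatorname{Var}(\hat v_j)\le\sum_{a=0}^J\frac{81L^4\beta_a^2}{M_a}\le\frac{81\epsilon^2}{L}.$$

*Conclusion.* By Chebyshev's inequality, $|\hat v_j-v_j|\le\epsilon/4$ with probability at least $0.9$. By Hoeffding's inequality [3], the median fails to have this accuracy with probability at most $e^{-0.32K}\le e^{-L^2}/n$.

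Suppose the median is accurate in all $n$ coordinates. Thresholding then removes every coordinate outside $\operatorname{supp}(v)$, and it leaves an error of at most $\epsilon/2$ in the others. This is (4) with $\epsilon/2$ in place of $\epsilon$.

The last stage has $\epsilon<2\delta$, so the final error is less than $\delta$. Together with the inclusion in (4), this forces $\operatorname{supp}(\tilde v)=\operatorname{supp}(v)$. A union bound over $L$ trials, at most $L$ stages and at most $\ell e^{L^2/20}$ pairs $(\tau,v)$ finishes the proof. ∎

### 3.3 Recovery of all supports

*Proof of Theorem 1.* Assume that $\mathcal E$ and the conclusion of Lemma 4 hold. Every tag has an owner, so every set returned is a true support.

*Every support is returned.* Fix $v\in\mathcal V$. Except with probability $2^{-L}$, some trial has the first column of $G$ in $\mathcal G_v$. Consider the first such trial. Let $r=r(\beta_*)$, and let $\tau$ be the coordinatewise rounding of $G^\top v$ to $\Gamma_r$. Regularity ensures that these coordinates lie within the range of the grid.

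The prefix of $\tau$ of length $j$ is within $r/2$ of $G_j^\top v$. For any later direction $g$, let $z$ be the rounding of $\langle g,v\rangle$ to $\Gamma$. Then for every precision $\beta$,
$$\big\|(\tau,z)-[G,g]^\top v\big\|\le r/2+r_*/2\le r(\beta).$$
These points depend only on the directions. By Lemma 2, the relevant batches accept all of them, except with probability $e^{L/20-L^2}$.

In that case Algorithm 1 outputs $\tau$, and Algorithm 2 does not discard it. Since $v$ owns $\tau$, the set returned is $\operatorname{supp}(v)$. After a union bound over $v$, the total failure probability is at most $e^{-L/4}\le0.01$.

*Number of queries.* In a stage we have $\epsilon\ge\delta$ and $\epsilon/(2L^3)<\beta_a<2\sqrt k\epsilon$. In particular $M_a=O(L^6\beta_a^2/\epsilon^2)$. By (2), one group uses
$$O(L^{15})\Big(\frac{\ell\beta_a^2}{\epsilon^2}+\frac{\ell^2r_0\beta_a}{\epsilon^2}+\frac{\ell^2r_0^2}{\epsilon^2}\Big)=O(L^{15})\Big(\ell k+\ell^2\sqrt{k/\rho}+\ell^2/\rho\Big)$$
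queries. There are at most $L^3K=O(L^5\log(2n))$ groups. The $Ld$ measurements for Algorithm 1 use $O(L^{17})(\ell+\ell^2/\sqrt\rho+\ell^2/\rho)$ queries in all. This gives the stated bound.

*Time.* By (E3), $|\mathcal T_j^r|\le\ell(2L+1)^d=e^{O(L)}$. Each test takes $e^{O(L)}$ operations, and each tag takes $ne^{O(L)}$. This proves Remark 1. ∎

## 4 Testing a Candidate Sketch

> **Algorithm 3: Test**$(u)$
>
> **Require:** a batch $(H,r,N)$, with responses $y_t$ to the queries $x_t$.
>
> 1. For each $t$, put $e_t=y_t/\sigma-\langle\xi_t,u\rangle/r$ and $X_t=\cos(e_t)\exp(-e_t^2/(2L))$.
> 2. Accept if $\prod_{t=1}^N(1+\lambda X_t)\ge e^{L^2}$ for some $\lambda\in\{2^{-1},\dots,2^{-L}\}$.

Given $H$, the variables $X_t$ are independent, identically distributed and bounded by $1$ in magnitude. If $v^i$ answers query $t$, then
$$e_t\sim\mathcal N(0,\nu_i),\qquad\nu_i=1+\|H^\top v^i-u\|^2/r^2 .$$
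Gaussian integration gives
$$\mathbb EX_t=\frac1\ell\sum_i\kappa(\nu_i),\qquad\kappa(\nu)=\frac{1}{\sqrt{1+\nu/L}}\exp\Big(-\frac{\nu}{2(1+\nu/L)}\Big),\tag{5}$$
and
$$\mathbb EX_t^2\le\mathbb Ee^{-e_t^2/L}=\frac1\ell\sum_i\frac1{\sqrt{1+2\nu_i/L}}\le\frac{\sqrt L}{\ell}\sum_i\nu_i^{-1/2}.\tag{6}$$
The function $\kappa$ is positive and decreasing. It satisfies $\kappa(5)\ge1/16$ and $\kappa(L)\le e^{-L/4}$.

*Proof of Lemma 1.* Every $\nu_i$ exceeds $L$, so $\mathbb EX_t\le e^{-L/4}$ by (5). For each $\lambda$, the product in Step 2 is positive and has mean at most $\exp(Ne^{-L/4})\le2$. Apply Markov's inequality and sum over the $L$ values of $\lambda$. ∎

*Proof of Lemma 2.* Put $D_i=\|v^i-v\|$ and
$$m(r)=|\{i:D_i\le r/L\}|\ge1 .$$

*Choice of scale.* Let $r(\beta)$ be the largest maximizer of $m(r)/r$ over $\mathcal R(\beta)$. For $\beta\le r_0$ we have $r(\beta)=\beta$. For $\beta\ge r_0$, increasing $\beta$ only adds larger scales to $\mathcal R(\beta)$. Hence $r(\beta)$ is non-decreasing.

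Fix $\beta$, and write $r=r(\beta)$ and $m=m(r)$. Comparing $r$ with the smallest scale in $\mathcal R(\beta)$ gives
$$r/m\le\min(\beta,r_0).\tag{7}$$

*Mean.* The matrix $H$ has at most $L$ columns, all regular, so $\|H^\top(v^i-v)\|\le LD_i$. Each of the $m$ vectors with $D_i\le r/L$ therefore has $\nu_i\le5$. By (5),
$$\mathbb EX_t\ge\mu:=\frac m{16\ell}.$$

*Second moment.* Let $g$ be the first column of $H$. Then
$$|\langle g,v^i-v\rangle|\le\|H^\top v^i-u\|+r,$$
so $1+\langle g,v^i-v\rangle^2/r^2\le3\nu_i$. By (6),
$$\mathbb EX_t^2\le\frac{\sqrt{3L}}\ell\,Y_\beta(g),\qquad Y_\beta(g):=\sum_i\Big(1+\frac{\langle g,v^i-v\rangle^2}{r^2}\Big)^{-1/2}.$$

We bound the mean of $Y_\beta$ over a Gaussian $g$. For $W\sim\mathcal N(0,1)$ and $0<b\le e^{L/20}$, splitting at $|W|=1$ gives
$$\mathbb E(1+b^2W^2)^{-1/2}\le\frac{\operatorname{arcsinh}b+1}{b}\le\frac Lb .$$
Hence $\mathbb EY_\beta\le\sum_i\min(1,Lr/D_i)$. We split this sum into three parts:

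- The terms with $D_i\le r/L$ contribute $m$.
- For each scale $r'\in(r,\beta]$, the terms with $r'/(2L)<D_i\le r'/L$ contribute at most $2L^2r\,m(r')/r'$. By the choice of $r$, this is at most $2L^2m$.
- The terms with $D_i>\beta/L$ contribute at most $L^2\ell r/\beta$.

There are at most $L$ scales, so $\mathbb EY_\beta\le3L^3(m+\ell r/\beta)$.

Let $\mathcal G_v$ be the set of $g$ for which $Y_\beta(g)$ is at most $2L$ times this bound, for every precision $\beta$. By Markov's inequality and a union bound, $\mathcal G_v$ has measure at least $1/2$. For $g\in\mathcal G_v$,
$$\mathbb EX_t^2\le B:=11L^{9/2}\Big(\frac m\ell+\frac r\beta\Big).$$

*Acceptance.* By (7) and $m\ge1$,
$$\frac B{\mu^2}=O(L^{9/2})\Big(\frac\ell m+\frac{\ell^2r}{\beta m^2}\Big)=O(L^{9/2})\big(\ell+\ell^2\min(1,r_0/\beta)\big).$$
Since $L$ is large, $N_\beta\,\mu^2/(16B)\ge2L^2$.

Let $\lambda$ be the power of two in $(\mu/(8B),\mu/(4B)]$. We have $\mu\le B\le e^{L/20}\mu$, so Algorithm 3 tries this value. The inequality $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$ gives
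$$\mathbb E(1+\lambda X_t)^{-1}\le1-\lambda\mu+2\lambda^2B\le1-\lambda\mu/2\le\exp\big(-\mu^2/(16B)\big).$$
Apply Markov's inequality to the reciprocal of the product in Step 2. The test rejects with probability at most $e^{L^2}e^{-2L^2}=e^{-L^2}$. ∎

For unequal mixing weights $w_i\ge1/\ell$, give term $i$ the weight $\ell w_i$ in the count $m(r)$ and in every sum over $i$ above. We still have $m(r)\ge1$ and total weight $\ell$, so both proofs are unchanged.

## 5 Proofs of the Lower Bounds

Rescale so that $\sigma=1$. Let $\phi$ be the standard Gaussian density and put $S=\rho k$. Information is measured in nats, and we use its standard properties [7].

Draw $V=(v^1,\dots,v^\ell)$ as follows. For each $i\in[\ell]$ and $j\in[k]$ independently, set one of the coordinates $2j-1,2j$ of $v^i$ to $\delta$, choosing uniformly. All other coordinates are zero. Since $\|v^i\|^2=k\delta^2$, condition (1) gives
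$$\mathbb E\langle x^t,v^i\rangle^2\le S\quad\text{for all }t,i.\tag{8}$$

Suppose an algorithm makes $Q$ queries and succeeds with probability at least $2/3$. Let $\mathcal Y$ be its transcript, including its random bits. A correct output leaves at most $\ell^\ell$ possibilities for $V$. Conditioning on whether the output is correct gives
$$\mathrm H(V\mid\mathcal Y)\le\ln2+\ell\ln\ell+\tfrac13\ell k\ln2 .$$
Now $\mathrm H(V)=\ell k\ln2$, $k\ge4\log_2\ell$ and $\ell k\ge8$. It follows that
$$I(V;\mathcal Y)\ge\ell k/5.\tag{9}$$

### 5.1 Non-adaptive queries

**Lemma 5.** *Let $y$ be the response to a fixed query $x$, and let $s^2=\operatorname{Var}\langle x,v^1\rangle$. Then*
$$I(V;y)\le\tfrac12\ln(1+s^2)\qquad\text{and}\qquad I(V;y)=O\Big(\frac{\sqrt{\ln\ell}}{\ell}\min(s,s^2)\Big).$$

*Proof.* The response has variance $1+s^2$, and its conditional entropy given $V$ is at least that of the noise. This proves the first bound.

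For the second, subtract $\mathbb E\langle x,v^1\rangle$ from $y$. The centered inner products $\theta_1,\dots,\theta_\ell$ are independent copies of a weighted sum $\theta$ of random signs. Thus $\theta$ is sub-Gaussian with variance proxy $s^2$. Given $V$, the response has density
$$P(y)=\frac1\ell\sum_i\phi(y-\theta_i).$$
Write $\bar P=\mathbb EP$. By independence,
$$\operatorname{Var}P(y)=\frac{\mathbb E\phi(y-\theta)^2-\bar P(y)^2}{\ell}.\tag{10}$$

*Case $s\le1/2$.* Jensen's inequality gives $\bar P(y)\ge e^{-s^2/2}\phi(y)$. Also,
$$\int\frac{\phi(y-\theta)^2}{\phi(y)}\,dy=e^{\theta^2},\qquad\mathbb Ee^{\theta^2}\le(1-2s^2)^{-1/2}.$$
Bounding relative entropy by the $\chi^2$ divergence and using (10), we get
$$I(V;y)\le\int\frac{\operatorname{Var}P}{\bar P}\le\frac{e^{s^2/2}(1-2s^2)^{-1/2}-1}{\ell}\le\frac{3s^2}\ell .$$

*Case $s>1/2$.* Since $\phi\le1$, (10) gives $\operatorname{Var}P\le\bar P/\ell$. For each $y$, apply Jensen's inequality under the law of $V$ reweighted by $P(y)/\bar P(y)$. This yields
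$$I(V;y)\le\int\bar P\ln\frac{\mathbb EP^2}{\bar P^2}\le\int\bar P\ln\Big(1+\frac1{\ell\bar P}\Big)\le\int\min\Big(\frac1\ell,\sqrt{\bar P/\ell}\Big).$$

Put $\varsigma^2=1+s^2$ and $T=2\varsigma\sqrt{\ln\ell}$. The range $|y|\le T$ contributes at most $2T/\ell$.

The response is sub-Gaussian with variance proxy $\varsigma^2$, so $\int\bar P(y)e^{y^2/(4\varsigma^2)}dy\le\sqrt2$. By Cauchy–Schwarz,
$$\int_{|y|>T}\sqrt{\bar P}\le\Big(\sqrt2\int_{|y|>T}e^{-y^2/(4\varsigma^2)}dy\Big)^{1/2}=O\big(\sqrt{\varsigma/\ell}\big).$$
Since $\varsigma=O(s)$, the two ranges together contribute $O(s\sqrt{\ln\ell}/\ell)$. ∎

*Proof of Theorem 2.* The queries are independent of $V$. Given $V$ and the queries, the responses are independent. Hence
$$I(V;\mathcal Y)\le\sum_tI(V;y_t\mid x^t).$$
Let $s_t^2$ be the variance in Lemma 5 for the query $x^t$. By (8), $\mathbb Es_t^2\le S$. Lemma 5 and Jensen's inequality show that each summand is at most
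$$\min\Big\{\tfrac12\ln(1+S),\ O\Big(\frac{\sqrt{S\ln\ell}}\ell\Big),\ O\Big(\frac{S\sqrt{\ln\ell}}\ell\Big)\Big\}.$$
Comparing with (9) and substituting $S=\rho k$ gives the three terms. ∎

### 5.2 Adaptive queries

*Proof of Theorem 3.* Let $v^{-i}$ denote all the vectors except $v^i$. Since the vectors are independent,
$$I(V;\mathcal Y)\le\sum_iI(v^i;\mathcal Y\mid v^{-i}).$$

Consider one query $x$. Put $\theta_i=\langle x,v^i\rangle$, $\phi_i(y)=\phi(y-\theta_i)$ and $\Phi=\sum_i\phi_i$. Given $V$ and the past, the response has density $P=\Phi/\ell$.

By the chain rule, this query contributes at most $\mathbb E\,\mathrm{KL}(P\|P_i)$ to the $i$th term, for any density $P_i$ determined by $x$ and $v^{-i}$. We choose
$$P_i=\frac{\Phi-\phi_i+\omega/\ell}{\ell-1+1/\ell},\qquad\omega(y)=\frac1{\pi(1+y^2)}.$$
Since $\ell\ln\frac{\ell-1+1/\ell}{\ell}\le-1+\frac1\ell$, we have
$$\sum_i\mathrm{KL}(P\|P_i)\le\frac1\ell-1+\int\frac\Phi\ell\sum_i\ln\frac{\Phi}{\Phi-\phi_i+\omega/\ell}.$$

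Fix $y$ and let $p_i=\phi_i/\Phi$. If $p_i\le1/2$, the $i$th logarithm is at most $p_i+p_i^2$. At most one index has $p_i>1/2$. For that index $\Phi<2\phi_i<1$, and the logarithm is at most $\ln(\ell/\omega)$. Using $\sum_ip_i=1$ and $\Phi\sum_ip_i^2\le\max_i\phi_i$, we obtain
$$\sum_i\mathrm{KL}(P\|P_i)\le\frac1\ell+\frac1\ell\int\max_i\phi_i\cdot\big(1+2\ln(\ell/\omega)\big).\tag{11}$$

Let $A=2+(\ell S)^{1/3}$. All indices with $|\theta_i|\le A$ satisfy $\phi_i(y)\le\phi((|y|-A)_+)$. Together they contribute $O(A\ln(\ell A))$ to the integral in (11). Each remaining index contributes
$$O\big(\ln(\ell|\theta_i|)\big)=O\big(\ln(\ell A)\big)\cdot\theta_i^2/A^2 .$$

By (8), $\mathbb E\sum_i\theta_i^2\le\ell S\le A^3$. So the expectation of the right side of (11) is $O(A\ln(\ell A)/\ell)$. Summing over the $Q$ queries and using (9) gives
$$Q=\Omega\Big(\frac{\ell^2k}{A\ln(\ell A)}\Big).$$
For $S\ge1$ we have $A=O((\ell S)^{1/3})$, which is the claimed bound. ∎
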